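# Compactly supported designs generated by strong mixing linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which design distributions are compatible with strong mixing when the predictor of a nonparametric regression is a bounded linear process. The innovations are independent, with an arbitrary common bounded law. The filter has infinitely many nonzero coefficients, whose ordered moduli do not decay faster than every geometric sequence. This covers all bounded ARMA processes except finite moving averages. We show that if the design distribution is regularly varying at both endpoints, then the two indices equal the same positive integer $\gamma$, the total mass of the atoms of the innovation takes one of $\lceil\gamma/2\rceil$ explicit values, and strong mixing forces $\gamma\ge3$. Every integer $\gamma\ge3$ occurs for a geometrically mixing first-order autoregression. In particular, no strong mixing process in this class has a density with finite nonzero limits at both endpoints. Without assuming regular variation, we show that the Muckenhoupt condition used for warped wavelets requires atoms at both extremes of the innovation law.

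**Keywords** Random design · Linear process · α-mixing · Muckenhoupt weight · Regular variation · Warped wavelets

## 1 Introduction

Risk bounds for nonparametric regression with time series often rest on two hypotheses about the predictor. One limits its dependence, usually through strong mixing. The other requires its density $g$ to be supported on a compact interval and bounded away from zero there; see, for instance, Chesneau (2014). The warped wavelets of Kerkyacharian and Picard (2004) replace this lower bound by a Muckenhoupt condition, which allows $g$ to vanish like a power. Gómez et al. (2021) combine that condition with strong mixing, and illustrate their theory with a bounded first-order autoregression.

For linear processes, mixing and marginal laws have been studied separately. Athreya and Pantula (1986) prove mixing for autoregressions whose innovations have an absolutely continuous component, and Andrews (1984) gives nonmixing autoregressions with Bernoulli innovations. Autoregressions with prescribed marginals appear in Gaver and Lewis (1980), Chernick (1981) and Anděl (1983). See also Lewis (1967) on the convolution factors of the uniform law.

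In this paper we ask when the two kinds of hypothesis can hold together. We treat bounded linear processes of infinite order whose coefficients do not decay superexponentially. Suppose that $g$ is asymptotic to a constant times a power of the distance to each endpoint. We prove that, under strong mixing, **the two powers are equal and belong to $\{2,3,4,\dots\}$, and that all these values occur**. Thus a uniform, triangular or truncated normal design is impossible, whereas the density $2\sin^2(\pi x)$ on $[0,1]$ is possible. The theorem assumes nothing about the design in the interior of its support.

The closest works concern extremes and refinement equations. Davis and Resnick (1991) study extremes of moving averages whose innovations are regularly varying at a finite endpoint. Kern and Sterk (2026) obtain max-semistable behaviour for autoregressions with Bernoulli innovations. These papers start from a given type of innovation, while we start from the marginal. Dai et al. (2006) classify refinable splines, and Protasov (2017) characterizes the finite digit sets whose binary partition function has regular power growth. Those problems correspond to finitely valued innovations, which never give mixing processes in our class. The case that matters for regression is that of innovations with a nonatomic part. We handle it with a theorem of Taylor (1971) on invertible measures.

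Section 2 collects background and Sect. 3 states the assumptions. The main results are in Sect. 4. Sections 5 and 6 give consequences for simulation designs and regression risks, and Sect. 7 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Strong mixing and Muckenhoupt weights

For a stationary process $\{X_i\}$, let $\alpha_h$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge h)$. The process is strong mixing if $\alpha_h\to0$, and geometrically mixing if the decay is exponential. For real $W$ and $V$ measurable with respect to these two $\sigma$-fields (Doukhan 1994),

$$|\mathrm{Cov}(V,W)|\le8\alpha_h^{1/2}\|V\|_4\|W\|_4,\qquad |Ee^{\mathrm i\xi(V-W)}-Ee^{\mathrm i\xi V}Ee^{-\mathrm i\xi W}|\le16\alpha_h.\tag{1}$$

Let $G$ be a distribution function on $[a,b]$. We say that $G$ satisfies the *Muckenhoupt condition* if it has an almost everywhere positive density $g$ and the weight $\omega=1/(g\circ G^{-1})$ belongs to $A_\infty([0,1])$. We need two facts (García-Cuerva and Rubio de Francia 1985). First, such a weight lies in $L_{1+\varepsilon}$ for some $\varepsilon>0$. Second, if $g(x)\asymp\{(x-a)(b-x)\}^{\gamma-1}$ with $\gamma\ge1$, then $\omega(y)\asymp\{y(1-y)\}^{1/\gamma-1}$ belongs to $A_1$, and hence to every Muckenhoupt class. Here $\asymp$ means that the ratio is bounded above and away from zero.

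### 2.2 Transforms of measures

A convergent series of independent variables has no atoms if the product of the largest point masses of its terms is zero (Lévy). If a law has no atoms, the mean value over $\mathbb R$ of the squared modulus of its characteristic function is zero (Wiener). See Lukacs (1970) for both results.

If $W\ge0$ and $P(W\le x)$ is regularly varying at $0$ with index $\gamma\ge0$, then $Ee^{-\lambda W}$ is regularly varying at infinity with index $-\gamma$. This is Karamata's theorem (Bingham et al. 1987).

Let $\mathcal A$ be the Banach algebra of functions $\hat\kappa(\tau)=\int e^{-\mathrm i\tau y}\kappa(dy)$, where $\kappa$ is a finite complex measure on $\mathbb R$, with norm $|\kappa|(\mathbb R)$.

**Taylor's theorem** (Taylor 1971). *Fix $x_0>0$. Every invertible element of $\mathcal A$ has the form*

$$e^{\mathrm ic\tau}\left(\frac{x_0+\mathrm i\tau}{x_0-\mathrm i\tau}\right)^{N}\exp\hat\kappa(\tau),\qquad c\in\mathbb R,\quad N\in\mathbb Z,\quad\hat\kappa\in\mathcal A.\tag{2}$$

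The usual statement has $x_0=1$, and the general case follows by scaling. An integer of the same kind occurs in the theory of quasi-infinitely divisible laws (Berger and Kutlu 2022).

## 3 Model specification

The predictor in the regression model $Y_i=f(X_i)+\epsilon_i$ is taken to be

$$X_i=\sum_{j\in\mathbb Z}c_ju_{i-j},\tag{3}$$

where $\sum|c_j|<\infty$ and the $u_i$ are independent and identically distributed (IID), bounded and nondegenerate, with law $\mu$. Neither causality nor invertibility is assumed. Let $G$ be the distribution function of $X_0$, and let $[a,b]$ be the convex hull of its support.

**Assumption A** Infinitely many $c_j$ are nonzero. Their moduli, arranged as $\rho_1\ge\rho_2\ge\cdots>0$, satisfy $\vartheta:=\limsup_j\rho_j^{1/j}>0$.

For the first-order autoregression

$$X_i=\theta X_{i-1}+u_i,\qquad0<|\theta|<1,\tag{4}$$

we have $\vartheta=|\theta|$. Assumption A also holds for every ARMA process that is not a finite moving average. Indeed, a nonzero tail of its coefficients satisfies a linear recurrence that can be run backwards. The largest modulus in successive blocks of a fixed length therefore decays at most geometrically.

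**Assumption B** The functions $G(a+x)$ and $1-G(b-x)$ are regularly varying as $x\downarrow0$, with indices $\gamma_a,\gamma_b\in[0,\infty)$.

A density with $g(a+x)\sim Cx^{\gamma-1}$ has $\gamma_a=\gamma$. In particular, a finite nonzero limit of $g$ gives index one.

We write $p_0$ and $p_1$ for the masses of $\mu$ at the two extremes of its support, and $q$ for the total mass of its atoms.

## 4 Theoretical results

### 4.1 The first-order case

For model (4), the usual boundedness condition on the design density already excludes mixing.

**Proposition 1** *Suppose that the process (4) has a density bounded above and away from zero almost everywhere on $[a,b]$. Then this density is constant, $1/|\theta|$ is an integer, and $\mu$ is uniform on $1/|\theta|$ equally spaced points. The process is not strong mixing.*

For $\theta>0$, these are the processes of Chernick (1981).

### 4.2 The general case

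The next two propositions do not use Assumption B.

**Proposition 2** *Consider (3) under Assumption A. If $G(a+x)$ and $1-G(b-x)$ are at least $cx^\beta$ for some $c,\beta>0$ and all small $x>0$, then $p_0p_1\ge\vartheta^{2\beta}$. In particular, the Muckenhoupt condition implies $p_0>0$, $p_1>0$ and $\vartheta<1$.*

**Proposition 3** *If infinitely many $c_j$ are nonzero and $q=1$, then the process (3) is not strong mixing.*

So an innovation that gives both mixing and the Muckenhoupt condition must have atoms, but cannot be purely atomic. Our main result shows that regular variation leaves only finitely many possibilities for its atomic mass.

**Theorem 1** *Consider (3) under Assumptions A and B.*

1. *The laws of $u_0$ and $X_0$ are symmetric, and $\gamma_a=\gamma_b=\gamma$ is a positive integer.*
2. *We have $\rho_j^{1/j}\to\vartheta\in(0,1)$, and there is an integer $k$ with $0\le k<\gamma/2$ such that*
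$$p_0=p_1=\vartheta^{\gamma},\qquad q=\vartheta^{2k}.$$
3. *If the process is strong mixing, then $k\ge1$, and hence $\gamma\ge3$.*

For example, under Assumption A a beta law with unequal or noninteger parameters is never the marginal, whether or not the process is mixing.

No other restriction on $(\gamma,k)$ holds.

**Theorem 2** *For all integers $\gamma\ge1$ and $0\le k<\gamma/2$, there is a bounded process (4) with $\theta=1/2$ and $q=4^{-k}$ whose density is continuous and positive on $(a,b)$ and satisfies $g(a+x)=g(b-x)\sim Cx^{\gamma-1}$ for some $C>0$. Its weight $\omega$ belongs to $A_1$. If $k\ge1$, the process is geometrically mixing.*

The boundary case $\gamma=3$ has a simple example:

$$\theta=\tfrac12,\qquad\mu=\tfrac18\delta_0+\tfrac18\delta_{1/2}+\tfrac{3\pi}4\sin(2\pi x)1_{[0,1/2]}(x)\,dx,\qquad g(x)=2\sin^2(\pi x)1_{[0,1]}(x).\tag{5}$$

## 5 Designs for simulations

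Gómez et al. (2021, Sect. 5) simulate (4) with $\theta=0.2$ and $\theta=0.7$, using innovations with a density $h$ on $[0,1-\theta]$. They justify the Muckenhoupt condition through a central limit theorem. That theorem does not apply, because the first term of the series carries a fixed share of the variance. By Proposition 2, these designs do not satisfy the condition.

Design (5) satisfies both of their hypotheses on the predictor. Their own designs can also be repaired by an arbitrarily small change.

**Proposition 4** *Let $0<\theta<1$ and $0<p<\theta/2$, and let $h$ be a probability density on $[0,1-\theta]$ that is bounded above and away from zero. If*

$$\mu=p\delta_0+p\delta_{1-\theta}+(1-2p)h(x)\,dx,$$

*then (4) is geometrically mixing, $g(x)\asymp\{x(1-x)\}^{\gamma-1}$ with $\gamma=\log p/\log\theta$, and $\omega\in A_1$.*

Every real $\gamma>1$ arises in this way when $\theta$ is small enough. Hence regular variation cannot be replaced by two-sided power bounds in Theorem 1. Conversely, Theorem 1 shows that $g(x)/\{x(1-x)\}^{\gamma-1}$ must oscillate near an endpoint whenever $\gamma\notin\{3,4,\dots\}$.

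## 6 Application

The forced scarcity of observations near the endpoints has a cost in regression.

**Corollary 1** *Let the predictor (3) be strong mixing and satisfy Assumptions A and B. Let the errors be IID $N(0,\sigma^2)$, $\sigma>0$, and independent of the predictor. Let $\Sigma$ be an ordinary Hölder ball of smoothness $s>0$ on $[a,b]$, and let $r\ge1$. For every $\eta>(sr+1)/(2s+3)$ there is $c>0$ such that*

$$\inf_{\hat f}\sup_{f\in\Sigma}E\int_a^b|\hat f(x)-f(x)|^r\,dx\ge cn^{-\eta},$$

*where the infimum is over estimators based on $(X_i,Y_i)$, $1\le i\le n$.*

When $2s(r-1)>1$, this rules out the classical rate $n^{-sr/(2s+1)}$, even up to logarithms. For the mean integrated square error, the condition is $s>1/2$. The corollary concerns the smoothness of $f$ itself, whereas bounds for warped wavelets use the smoothness of $f\circ G^{-1}$.

## 7 Conclusion

Under Assumption A, strong mixing restricts the marginal law of a bounded linear predictor. When both endpoints are regularly varying, the attainable indices are exactly $3,4,5,\dots$.

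Infinite order and boundedness are both needed. The process $u_i+u_{i-1}$ with beta innovations is 1-dependent and can have any two positive indices. The unbounded gamma autoregressions of Gaver and Lewis (1980) can have any positive index at their finite endpoint. We leave open whether the bound $\gamma\ge3$ survives for superexponentially decaying coefficients, and whether the nonmixing conclusion of Proposition 1 extends to higher-order autoregressions.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. The proof of Proposition 1 uses Propositions 2 and 3, whose proofs do not depend on it.

### Proof of Proposition 1

First let $\theta>0$, and normalize $[a,b]=[0,1]$, so that the extremes of $\mu$ are $0$ and $1-\theta$. Let $g_*>0$ and $g^*<\infty$ be the essential infimum and supremum of $g$ on $[0,1]$. Almost everywhere,

$$g(x)=\theta^{-1}\int g\{(x-w)/\theta\}\,\mu(dw).\tag{6}$$

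Comparing essential suprema shows that every atom has mass at most $\theta$. Proposition 2 with $\beta=1$ then gives $p_0=p_1=\theta$. Thus $g(1-\theta+\theta y)\ge g(y)$, and the essential supremum of $g$ on every interval $(1-\varepsilon,1)$ is $g^*$.

Let $w_0$ be an atom of mass $\theta$, and put $w_1=w_0+\theta\le1$. For almost every $y\in(1-\varepsilon,1)$, equation (6) gives

$$g^*\ge g(w_0+\theta y)\ge g(y)+\theta^{-1}g_*\,\mu\big((w_0,w_1-\theta\varepsilon)\big).$$

Hence $\mu((w_0,w_1))=0$. For $w_0=0$ this yields $g(\theta y)=g(y)$ on $(0,1)$, so the essential infimum of $g$ on every interval $(0,\varepsilon)$ is $g_*$.

If $w_1<1$, then for small $\varepsilon$ and almost every $y\in(0,\varepsilon)$,

$$g_*\le g(w_1+\theta y)\le\theta^{-1}\mu\{w_1\}g(y)+\theta^{-1}g^*\mu\big((w_1,w_1+\theta\varepsilon)\big).$$

Take the essential infimum over $y$ and let $\varepsilon\downarrow0$. This gives $\mu\{w_1\}=\theta$. Starting from $w_0=0$, the argument can stop only when $w_1=1$. So $1/\theta$ is an integer, $\mu$ is uniform on $\{0,\theta,\dots,1-\theta\}$, and $g$ is constant.

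If $\theta<0$, apply this result to $\{X_{2i}\}$, which is an autoregression with coefficient $\theta^2$. Again $g$ is uniform, say on $[0,1]$. Evaluating $\hat g(\tau)=\hat\mu(\tau)\hat g(\theta\tau)$ at $\tau=2\pi/|\theta|$ shows that $1/|\theta|$ is an integer, and the same identity determines $\mu$. In both cases, Proposition 3 excludes mixing. ∎

### Proof of Proposition 2

Here and in the proof of Theorem 1, normalize the extremes of $u=u_0$ to be $0$ and $1$. Put

$$\ell(z)=Ee^{-zu},\quad\tilde\ell(z)=Ee^{-z(1-u)},\quad L_a(z)=Ee^{-z(X_0-a)},\quad L_b(z)=Ee^{-z(b-X_0)}.$$

A positive coefficient of modulus $\rho_j$ contributes the factor $\ell(\rho_jz)$ to $L_a$ and the factor $\tilde\ell(\rho_jz)$ to $L_b$. A negative coefficient does the opposite.

We have $L_a(\lambda)\ge e^{-1}G(a+1/\lambda)$, and similarly for $L_b$. For fixed $T>0$ and large $n$, monotonicity gives

$$\{\ell(T)\tilde\ell(T)\}^n\ge L_a(T/\rho_n)L_b(T/\rho_n)\ge c(\rho_n/T)^{2\beta}.$$

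Therefore $\ell(T)\tilde\ell(T)\ge\vartheta^{2\beta}$. Letting $T\to\infty$ gives $p_0p_1\ge\vartheta^{2\beta}$. Since $p_0p_1\le1/4$, we also have $\vartheta<1$.

Under the Muckenhoupt condition, Hölder's inequality gives

$$x=\int_0^{G(a+x)}\omega(y)\,dy\le CG(a+x)^{\varepsilon/(1+\varepsilon)}.$$

The same argument applies at $b$, so the hypothesis of the first assertion holds. ∎

### Proof of Proposition 3

Centre the innovations, and suppose that $\alpha_h\to0$. Let $\mathcal C$ be the space of finite linear combinations of the $u_i$, and let $\mathcal H$ be its closure in $L_2$. Elements of $\mathcal C$ are purely atomic. By Lévy's theorem, elements of $\mathcal H\setminus\mathcal C$ have no atoms.

Let $\mathcal P_h$ and $\mathcal F_h$ be the closed linear spans of $\{X_i:i\le-h\}$ and $\{X_i:i\ge h\}$. Expanding fourth moments gives $\|V\|_4\le C\|V\|_2$ on $\mathcal H$. By (1), the correlation between an element of $\mathcal P_h$ and an element of $\mathcal F_{h'}$ is at most $C\alpha_{h+h'}^{1/2}$ in modulus.

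It follows that $\bigcap_h\mathcal P_h=\{0\}$. By Kolmogorov's criterion, a nonzero stationary sequence with this property has an almost everywhere positive spectral density (Doob 1953, Chap. XII). Thus $\sum c_je^{\mathrm ij\tau}\ne0$ almost everywhere, and the $X_i$ span $\mathcal H$.

Fix $h$ so large that $\alpha_h<1/16$ and the correlations between $\mathcal P_h$ and $\mathcal F_h$ are at most $1/2$. Then $\mathcal P_h+\mathcal F_h$ is closed, and its codimension in $\mathcal H$ is at most $2h-1$. The dense subspace $\mathcal C$ maps onto the finite-dimensional quotient. Hence

$$X_0=W_-+W_++U,\qquad W_-\in\mathcal P_h,\quad W_+\in\mathcal F_h,\quad U\in\mathcal C.$$

Since $X_0\notin\mathcal C$, one of $W_\pm$ lies outside $\mathcal C$. By symmetry, suppose that it is $W_-$. The variable $X_0-W_+$ is measurable with respect to $\sigma(X_i,i\ge0)$, so (1) gives

$$|Ee^{\mathrm i\xi U}|\le|Ee^{\mathrm i\xi W_-}|+16\alpha_h\qquad(\xi\in\mathbb R).$$

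The left side is almost periodic and equals one at zero. For every $\varepsilon>0$, it therefore exceeds $1-\varepsilon$ on a set of positive lower density. By Wiener's theorem, $|Ee^{\mathrm i\xi W_-}|<\varepsilon$ on a set of density one. This contradicts $16\alpha_h<1$. ∎

### Proof of Theorem 1

**Step 1: Symmetry.** By Karamata's theorem,

$$L_a(\lambda z)/L_a(\lambda)\to z^{-\gamma_a}\qquad(\lambda\to\infty)\tag{7}$$

for $z>0$. Since $|L_a(\lambda z)|\le L_a(\lambda\operatorname{Re}z)$, Vitali's theorem makes the convergence locally uniform on $\operatorname{Re}z>0$. The analogous statement holds for $L_b$.

One of $L_a,L_b$ has infinitely many factors $\ell(\rho_jz)$. If $\ell(z_0)=0$ with $\operatorname{Re}z_0>0$, that transform vanishes at $z_0/\rho_j$ for infinitely many $j$, which contradicts the convergence just proved. The other transform shows in the same way that $\tilde\ell(z)=e^{-z}\ell(-z)$ has no zero with positive real part.

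All zeros of $\ell$ are therefore imaginary. Hadamard's factorization gives $\ell(z)=e^{-dz}\prod_l(1+z^2/t_l^2)$ with $d$ and the $t_l$ real. Hence $u-d$ is symmetric and $d=1/2$. Consequently

$$L_a(z)=L_b(z)=L(z):=\prod_j\ell(\rho_jz),\qquad\gamma_a=\gamma_b=:\gamma,\qquad p_0=p_1=:p.$$

Proposition 2, applied with any $\beta>\gamma$, gives $p>0$.

**Step 2: An exact identity.** Define $H(t)=-t\ell'(t)/\ell(t)$. For $t>0$,

$$0<H(t)\le\min\{t,\ p^{-1}E(tue^{-tu})\}.$$

Differentiating (7) at $z=1$ gives

$$\sum_jH(\rho_j\lambda)=-\lambda L'(\lambda)/L(\lambda)\to\gamma.$$

This function of $\lambda$ is thus bounded on $(0,\infty)$. Since $H$ is bounded away from zero on $[1,2]$, there is $D$ such that each interval $[t,2t]$ contains at most $D$ of the $\rho_j$.

For any multiset of positive numbers $v$ with this last property, summing over dyadic intervals gives

$$\sum_{v\le T}v\le2DT,\qquad\sum_{v>T}vye^{-vy}\le CDe^{-Ty/2}\qquad(T\ge0,\ y>0).\tag{8}$$

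Along a subsequence of $n$, the counting measures of $\{\rho_j/\rho_n:j\ge1\}$ converge vaguely on $(0,\infty)$. The limit is the counting measure of a multiset $\mathcal V$, which contains $1$ and has at most $2D$ points in each $[t,2t]$.

By (8), the terms of $\sum_jH(z\rho_j/\rho_n)$ with $\rho_j/\rho_n\notin[1/T,T]$ sum to at most

$$2Dz/T+CE(e^{-Tzu/2};u>0).$$

This bound does not depend on $n$ and tends to zero as $T\to\infty$. We may therefore pass to the limit:

$$\sum_{v\in\mathcal V}H(vz)=\gamma\qquad(z>0).\tag{9}$$

In particular, $\gamma>0$. From now on, $v$ ranges over $\mathcal V$ with multiplicity.

**Step 3: A logarithmic representation.** Let $Z=\sum_{v\le1}vu^{(v)}$, where the $u^{(v)}$ are independent copies of $u$. Put $S=\sum_{v\le1}v$ and $M(z)=Ee^{-zZ}$. Then $0\le Z\le S<\infty$, and symmetry gives

$$M(z)=e^{-Sz}M(-z).\tag{10}$$

Choose $x_0>0$ with $\ell(x_0/2)<2p$, and let $\mu_+$ be the restriction of $\mu$ to $(0,1]$. The series

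$$\Pi=\sum_{l\ge1}\frac{(-1)^{l-1}}l(\mu_+/p)^{*l}$$

converges in total variation with weight $e^{-x_0y/2}$. It defines a locally finite signed measure on $(0,\infty)$ such that $\ell(z)=p\exp\int e^{-zy}\Pi(dy)$ for $\operatorname{Re}z\ge x_0/2$.

Let $\Pi_v$ be the image of $\Pi$ under $y\mapsto vy$, and put $\Lambda=\sum_{v>1}\Pi_v$. By (8) and the dyadic bound on $\mathcal V$,

$$\sum_{v>1}\int ye^{-x_0y}|\Pi_v|(dy)<\infty,\qquad|\Lambda|([y,2y])\le2D\,|\Pi|((0,2y])\to0\quad(y\downarrow0).\tag{11}$$

For real $z\ge x_0$, the terms of (9) with $v\le1$ sum to $-zM'(z)/M(z)$. Those with $v>1$ sum to $z\int ye^{-zy}\Lambda(dy)$. Thus

$$M'(z)=-M(z)\int_0^\infty ye^{-zy}K(dy),\qquad K(dy):=\gamma\frac{dy}y-\Lambda(dy).\tag{12}$$

This equation extends to $\operatorname{Re}z\ge x_0$ by analyticity and continuity. It implies that $M$ has no zeros there.

**Step 4: Integrality.** Put $\varphi(\tau)=M(x_0+\mathrm i\tau)$. Integrating (12) gives, for real $t$,

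$$\frac{\varphi(\tau+t)}{\varphi(\tau)}=\exp\int_0^\infty e^{-\mathrm i\tau y}(e^{-\mathrm ity}-1)e^{-x_0y}K(dy).$$

By (11), the measure $e^{-x_0y}|K|(dy)$ is finite on $[1,\infty)$ and has uniformly bounded mass on the dyadic intervals in $(0,1]$. As a function of $\tau$, the exponent therefore belongs to $\mathcal A$, with norm at most

$$\int\min(2,|t|y)e^{-x_0y}|K|(dy)\le C\log(2+|t|).$$

Hence $\|\varphi(\cdot+t)/\varphi\|_{\mathcal A}\le(2+|t|)^C$.

Extend $e^{2x_0y}$ from $[0,S]$ to a smooth function of period $2S$, with Fourier series $\sum_ld_le^{-\mathrm i\pi ly/S}$. The $d_l$ decay faster than any power of $|l|$. By (10),

$$e^{S(x_0-\mathrm i\tau)}\overline{\varphi(\tau)}=M(-x_0+\mathrm i\tau)=E\big(e^{2x_0Z}e^{-(x_0+\mathrm i\tau)Z}\big)=\sum_ld_l\varphi(\tau+\pi l/S).$$

After division by $\varphi$, the last series converges in $\mathcal A$. So $\Phi:=\overline\varphi/\varphi$ belongs to $\mathcal A$. Its reciprocal is $\overline\Phi$, which also belongs to $\mathcal A$. By Taylor's theorem, $\Phi$ has the form (2).

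We now compute $\Phi'/(\mathrm i\Phi)$ from (12) and from (2). As tempered distributions,

$$\int_0^\infty(e^{\mathrm i\tau y}+e^{-\mathrm i\tau y})ye^{-x_0y}K(dy)=c_0+N\int_0^\infty(e^{\mathrm i\tau y}+e^{-\mathrm i\tau y})e^{-x_0y}dy-\int_{\mathbb R}e^{-\mathrm i\tau y}y\,\kappa(dy),$$

where $c_0$ is real. Uniqueness of Fourier transforms gives, on $(0,\infty)$,

$$(\gamma-N)\frac{dy}y=\Lambda(dy)-e^{x_0y}\kappa(dy).$$

The left side has mass $(\gamma-N)\log2$ on $[y,2y]$. The mass of the right side tends to zero as $y\downarrow0$, by (11) and the finiteness of $\kappa$. Hence $\gamma=N$, which completes part 1. The same identity now shows that

$$\int_0^\infty e^{-x_0y}|\Lambda|(dy)<\infty.\tag{13}$$

**Step 5: Parity.** By (12) and (13), there is $C_0>0$ such that

$$z^\gamma M(z)=C_0\exp\left(-\int e^{-zy}\Lambda(dy)\right)\qquad(\operatorname{Re}z\ge x_0).$$

The left side is the Laplace transform of $\nu$, the distributional derivative of order $\gamma$ of the law of $Z$. Thus $\nu=C_0\sum_{l\ge0}(-\Lambda)^{*l}/l!$ is a measure. It is supported on $[0,S]$, and by (10) its image under $y\mapsto S-y$ is $(-1)^\gamma\nu$.

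Let a superscript $d$ denote the atomic part of a measure. The entire function $J(z)=\int e^{-zy}\nu^d(dy)$ inherits the symmetry:

$$J(z)=(-1)^\gamma e^{-Sz}J(-z).$$

It is not identically zero, because $\nu\{0\}=C_0$. Let $m\ge0$ be the order of its zero at the origin. Since $e^{Sz/2}J(z)$ has the parity of $\gamma$,

$$m\equiv\gamma\pmod 2.\tag{14}$$

**Step 6: The atomic mass.** Put $\ell_d(z)=\int e^{-zy}\mu^d(dy)$ and $H_d(z)=-z\ell_d'(z)/\ell_d(z)$. On $(0,\infty)$, the function $H_d$ obeys the bounds given for $H$ in Step 2.

Taking atomic parts commutes with convolution, with dilation and with limits in weighted total variation. For $z\ge x_0$, it follows that

$$\ell_d(z)=p\exp\int e^{-zy}\Pi^d(dy),\qquad J(z)=C_0\exp\left(-\int e^{-zy}\Lambda^d(dy)\right).$$

Consequently

$$zJ'(z)/J(z)=\sum_{v>1}H_d(vz)\qquad(z>x_0).\tag{15}$$

On a compact subset of $\operatorname{Re}z>0$, we have $|\ell_d(vz)|\ge p/2$ for all but finitely many $v>1$. Together with (8), this shows that the series in (15) is meromorphic on that half-plane. So (15) holds for all $z>0$.

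The left side of (15) tends to $m$ as $z\downarrow0$, and $\sum_{v\le1}H_d(vz)\le Sz$. Hence

$$Q(z):=\sum_{v\in\mathcal V}H_d(vz)\to m\qquad(z\downarrow0).$$

The function $Q$ is bounded, by (8). Also,

$$\int_0^\infty H(t)\frac{dt}t=\log\frac1p,\qquad\int_0^\infty H_d(t)\frac{dt}t=\log\frac qp.$$

Substituting $w=1/(vzt)$ in each term and using (9), we obtain

$$\int_0^\infty Q(zt)H(1/t)\frac{dt}t=\int_0^\infty H_d(1/w)\sum_vH(vzw)\frac{dw}w=\gamma\log\frac qp.$$

Let $z\downarrow0$. Dominated convergence gives

$$m\log(1/p)=\gamma\log(q/p).$$

Since $2p\le q\le1$, we have $0<m\le\gamma$. By (14), $k=(\gamma-m)/2$ is an integer with $0\le k<\gamma/2$, and $q=p^{2k/\gamma}$.

**Step 7: The decay rate and mixing.** Consider

$$-\log L(1/\rho_n)=-\sum_j\log\ell(\rho_j/\rho_n).$$

The terms with $j>n$ sum to at most $2D$, by (8) and $-\log\ell(t)\le t$. Each of the first $n$ terms is at most $\log(1/p)$. For $T>1$, all but $D(1+\log_2T)$ of them are at least $-\log\ell(T)$. The sum is therefore asymptotic to $n\log(1/p)$.

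By regular variation, it is also asymptotic to $\gamma\log(1/\rho_n)$. Thus $\rho_n^{1/n}\to p^{1/\gamma}$, which proves part 2. Finally, $k=0$ means $q=1$, so part 3 follows from Proposition 3. ∎

### A mixing criterion

The next two proofs use a standard Doeblin argument. Suppose that in the bounded model (4), $\mu$ dominates a positive multiple of Lebesgue measure on an interval $I$. Choose $h$ with $|\theta|^h(b-a)\le|I|/2$. The intervals $I+\theta^hx$, $x\in[a,b]$, then contain a common interval $I'$.

Given $X_0=x$, the law of $X_h$ dominates a fixed multiple of Lebesgue measure on $I'$ convolved with the law of $\sum_{j=1}^{h-1}\theta^ju_{h-j}$. This minorant does not depend on $x$. The chain is therefore uniformly ergodic, and hence geometrically mixing.

### Proof of Theorem 2

Let $W_n$ have density proportional to $\cos^n(\pi x)$ on $[-1/2,1/2]$. Cauchy's beta integral gives

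$$Ee^{2\pi\mathrm itW_n}=\frac{\Gamma(1+n/2)^2}{\Gamma(1+n/2+t)\Gamma(1+n/2-t)}=\prod_{l\ge1}\left(1-\frac{t^2}{(l+n/2)^2}\right).$$

Write $e_l(t)=1-t^2/l^2$ and $\chi_j=\prod_{l>2j,\ l\text{ odd}}e_l$. For $j\ge1$, $\chi_j$ is the transform of $W_{2j-1}/2$. The function $\chi_0(t)=\cos(\pi t/2)$ is the transform of the uniform law on $\{-1/4,1/4\}$.

Put $R=\lceil k/2\rceil$. The transform of $W_{2k}$ divided by that of $W_{2k}/2$ equals

$$\chi_R\prod_{k<l\le2k,\ l\text{ even}}e_l.\tag{16}$$

The product has $R$ factors, each with $l>2R-1$. For such $l$ and $1\le j\le R$,

$$e_l\chi_j=w\chi_{j-1}+(1-w)\chi_j,\qquad w=(2j-1)^2/l^2\in(0,1).$$

Applying this identity $R$ times expresses (16) as a convex combination of $\chi_0,\dots,\chi_R$. It is thus the transform of a bounded law $\mu$. With this innovation and $\theta=1/2$, the stationary law of (4) is that of $W_{2k}$.

The atomic mass of $\mu$ is the weight of $\chi_0$, namely

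$$\left(\prod_{l\le k,\ l\text{ odd}}l\Big/\prod_{k<l\le2k,\ l\text{ even}}l\right)^2=\left(\frac{k!}{2^kk!}\right)^2=4^{-k}.$$

This gives the required process when $\gamma=2k+1$. For $k=1$, it is a translate of (5).

For larger $\gamma$, add $\gamma-2k-1$ independent copies of the process with $k=0$. The sum is again of the form (4), with the same $q$. Its density is the convolution of the density of $W_{2k}$ with that many uniform densities, so it has the stated properties. By Sect. 2.1, $\omega\in A_1$. When $k\ge1$, the mixing criterion applies. ∎

### Proof of Proposition 4

Mixing follows from the criterion above. Define

$$Tf(x)=(p/\theta)\big[f(x/\theta)+f\{(x-1+\theta)/\theta\}\big],\qquad w(x)=(1-2p)Eh(x-\theta X_0).$$

Iterating the stationarity equation gives $g=\sum_{l\ge0}T^lw$, since the remainder after $l$ steps has mass $(2p)^l$. The norm of $T$ on $L_\infty$ is at most $2p/\theta<1$, so $g$ is bounded.

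Moreover, $w(x)\asymp G(x/\theta)-G\{(x-1+\theta)/\theta\}$. As $X_0$ has support $[0,1]$, the function $g\ge w$ is bounded away from zero on compact subsets of $(0,1)$.

Let $0<x<x_1:=\min(\theta,1-\theta)/2$. Then $G(x)\le(p+Cx)G(x/\theta)$, and iteration gives $G(x)\le Cx^\gamma$. Also $g(x)=\theta^{\gamma-1}g(x/\theta)+w(x)$. Hence $\psi(x)=x^{1-\gamma}g(x)$ satisfies

$$\psi(x/\theta)\le\psi(x)\le\psi(x/\theta)+Cx.$$

Iterate until the argument enters $[x_1,1/2]$. This shows that $\psi$ is bounded above and away from zero near $0$. The argument at $1$ is the same, and Sect. 2.1 gives $\omega\in A_1$. ∎

### Proof of Corollary 1

Choose $0<\beta<3$ with $(sr+1)/(2s+\beta)\le\eta$. By Theorem 1, $G(a+\delta)\le C\delta^\beta$.

Let $f_0=0$ and $f_1(x)=c\delta^s\phi\{(x-a)/\delta\}$, where $\phi\ne0$ is smooth and supported in $[0,1]$, and $\delta=(b-a)n^{-1/(2s+\beta)}$. Both functions belong to $\Sigma$ when $c$ is small. Conditioning on the design, the Kullback–Leibler divergence between the two laws of the data is

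$$nEf_1(X_0)^2/(2\sigma^2)\le Cn\delta^{2s+\beta}\le C.$$

Since $\int|f_1|^r\asymp\delta^{sr+1}$, the two-point bound (Tsybakov 2009, Theorem 2.2) gives the result. ∎
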